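# Inference for High-Dimensional Minimum Variance Portfolios of Surviving Assets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Tests for the global minimum variance portfolio rest on the Wishart distribution, yet they are applied to assets which are in the sample because they survived it. We consider $D$ assets with normal returns on $n+1$ dates and keep those whose cumulative return never falls to a barrier. If $D$ is of order $n$, this selection can inflate the usual variance estimator by an arbitrarily large constant factor. We show that it can nevertheless be undone for all means and all correlations. A data-driven partition of the time axis yields an exact Wishart matrix at an expected loss of $O(D^{2/3}\log D)$ degrees of freedom. No adaptive linear splitting of the sample identifies the survivors at a loss of smaller order. We also give conditions under which no correction is needed. For equicorrelated returns, the threshold is a correlation of order $n^{-1/2}$.

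*Key words:* high-dimensional inference, minimum variance portfolio, selective inference, survivorship bias, Wishart distribution

## 1. Introduction

For a fixed set of $d$ assets with normal returns, the sampling theory of the global minimum variance portfolio (MP) is well developed. Exact distributions are given by Okhrin & Schmid (2006) and Frahm (2010). If $d/n\to c\in(0,1)$, the sample MP understates the minimal variance by the factor $1-c$ (El Karoui (2010)), and Glombek (2014) derives central limit theorems for the variance and for a test of the weights. Later work treats shrinkage-based tests (Bodnar *et al.* (2019)) and the case $d>n$ (Hong *et al.* (2026)). In all of these results, the assets are chosen independently of their returns.

The empirical study of Glombek (2014), however, uses the 233 firms which stayed in the S&P 500 throughout the 384 months of the sample. Do the limit theorems hold for such survivors? One might expect so. The sample covariance matrix is independent of the sample mean, and conditioning a Brownian motion on survival does not change its quadratic variation. It turns out that the answer depends on a distinction which Glombek draws for other purposes: whether the minimal variance tends to zero (perfect diversification) or stays positive (the 'natural' case).

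Our model of survival is the barrier model of Brown *et al.* (1995), who derive the resulting drift and spurious mean reversion of a single price. Carhart *et al.* (2002) study the bias in average fund performance. Daniel *et al.* (2008) consider Sharpe ratios of portfolios of index constituents, using the ordinary Wishart distribution in their calculations. We know of no distribution theory for the sample covariance matrix of a growing number of survivors.

General methods for inference after selection do not supply one. Sample splitting (Cox (1975)) and the orthogonal decompositions of Dharamshi *et al.* (2024) require that the selection uses only a prescribed part of the data, whereas survival depends on every date. Conditioning on the selection event (Fithian *et al.* (2014)) leads here to a truncated normal distribution involving all means and covariances.

This paper makes three contributions. First, we extract from the data a matrix which is exactly Wishart distributed given the survivors, up to an event of prescribed probability. The expected cost is $O(D^{2/3}\log D)$ degrees of freedom when $D$ is of order $n$. Hence every Wishart-based procedure becomes available again on all but a vanishing fraction of the sample. Second, we prove a lower bound of the same order, logarithm included, for all adaptive linear splittings. Third, we compute the bias of the uncorrected estimator for equicorrelated returns and give conditions for its validity under general covariance matrices.

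Two ideas are borrowed. Bisecting a single path where it is close to a critical level is a known numerical device (Calvin *et al.* (2017), Walter & Wiese (2019)). Here one partition must serve $D$ dependent paths, and our interest lies in the part of the data which is never inspected. That adaptive linear queries leave a Wishart remainder is used in complexity theory by Braverman *et al.* (2020).

Section 2 describes the model, and section 3 contains the results. Section 4 evaluates the bias numerically, and section 5 concludes. The longer proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Definitions and assumptions

Put $N=n+1$. Let $R_1,\dots,R_N\in\mathbb R^D$ be the returns, $\overline R$ their mean and $\widehat\Sigma$ their unbiased sample covariance matrix. Asset $i$ starts at distance $b_i$ from its barrier. Its distance at date $t$ and the set of survivors are

$$Y_i(t)=b_i+\sum_{s\le t}R_{s,i},\qquad J=\{i: Y_i(t)>0\text{ for }t=1,\dots,N\}.$$

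We write $d=|J|$ and $c_n=d/n$.

**Assumptions.**

1. The $R_t$ are independent and $N_D(\mu,\Sigma)$ distributed, with $\Sigma$ positive definite.
2. For a constant $\eta>0$ and all $i$, we have $\eta^2\le\Sigma_{ii}\le1$ and $b_i\ge\eta\sqrt N$.
3. As $n\to\infty$, we have $D=O(n)$, and $c_n$ is bounded away from $0$ and $1$ in probability.

All parameters except $\eta$ may depend on $n$. The upper bound in assumption 2 means that returns are measured in units of a known bound on the volatilities. The condition on $b_i$ says that no asset starts on the verge of exit. Assumptions 1 and 2 do not restrict the means or the correlations. Assumption 3 does not ask for convergence of $c_n$, because a common factor makes the survival rate random.

For a non-empty set $A$ of assets, let $\mathcal W_A$ consist of all $w\in\mathbb R^D$ which vanish outside $A$ and satisfy $\mathbf 1^\top w=1$. Let $w_A$ minimize $w^\top\Sigma w$ over $\mathcal W_A$, with minimum $\sigma_A^2$. The targets and the usual estimator are

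$$w_{\rm MP}=w_J,\qquad\sigma^2_{\rm MP}=\sigma_J^2,\qquad\hat\sigma^2_{\rm MP}=\min_{w\in\mathcal W_J}w^\top\widehat\Sigma w .$$

Suppose that $A$ is fixed and that $W\sim W_D(r,\Sigma)$ is a Wishart matrix with $r\ge|A|$. By least squares theory, the variables

$$\frac{\min_{\mathcal W_A}w^\top Ww}{\sigma_A^2}\sim\chi^2_{r-|A|+1},\qquad\frac{w_A^\top Ww_A-\min_{\mathcal W_A}w^\top Ww}{\sigma_A^2}\sim\chi^2_{|A|-1}\tag{1}$$

are independent. Without selection, the statistics

$$T_1=\sqrt{\frac{n}{2(1-c_n)}}\left(\frac{\hat\sigma^2_{\rm MP}}{\sigma^2_{\rm MP}}-(1-c_n)\right),\qquad T_2=\sqrt{\frac{n(1-c_n)^3}{2c_n}}\left(\frac{w_{\rm MP}^\top\widehat\Sigma w_{\rm MP}}{\hat\sigma^2_{\rm MP}}-\frac1{1-c_n}\right)$$

are therefore asymptotically standard normal. These are the variance test and the weight test of Glombek (2014, theorems 5 and 10).

Below, $C$ denotes constants depending only on $\eta$, and $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm. The $N(0,t)$ density is $\phi_t$, with $\phi=\phi_1$, and $\Phi$ is the standard normal distribution function. 'With high probability' means with probability tending to one.

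### 2.2. Basic facts

Starting from $[0,N]$, divide every interval $[s,t]$ with $t-s\ge2$ at $\tau=\lfloor(s+t)/2\rfloor$. This gives a binary tree of $2N-1$ intervals. If $2^j\le N$, its generation $j$ consists of $2^j$ intervals with lengths between $N2^{-j-1}$ and $N2^{-j+1}$. Each of the $n$ intervals of length at least two carries the *contrast*

$$Z_{s,t}=\sqrt{\frac{(\tau-s)(t-\tau)}{t-s}}\left(\frac{Y(\tau)-Y(s)}{\tau-s}-\frac{Y(t)-Y(\tau)}{t-\tau}\right).$$

The contrasts are the coefficients of the sample in an orthonormal Haar basis. Hence they are independent, $N_D(0,\Sigma)$ distributed and independent of $\overline R$. The sum of the matrices $ZZ^\top$ over $[s,t]$ and its descendants is the centred sum of squares of $R_{s+1},\dots,R_t$.

We extend $Y$ to a Brownian motion with drift on $[0,N]$ and put $\underline Y_i=\min_{[0,N]}Y_i$. The law of the minimum of a Brownian bridge gives

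$$\mathbb P(Y_i\text{ falls at least }x\text{ below its chord on }[s,t])\le e^{-2x^2/(t-s)}.\tag{2}$$

The first proposition controls near misses of the barrier, uniformly in the drift.

**Proposition 1.** *Let assumptions 1 and 2 hold, and let $h>0$.*

*(a) We have $\mathbb P(|\underline Y_i|\le h)\le Ch/\sqrt N$.*

*(b) Let the points of $\mathcal T\subset[0,N]$ be at least $\Delta$ apart, where $0<\Delta\le h^2$. Let $V$ be the number of $t\in\mathcal T$ with $Y_i(t)\le h$. Then, for every integer $r\ge1$,*

$$\mathbb E\big(V^r;\ \underline Y_i>-h\big)\le r!\,(Ch^2/\Delta)^r\,h/\sqrt N .$$

*(c) Let $2\le q=2^j\le N$. Let $J^{(q)}\supset J$ be the set of assets with $Y_i>0$ at all endpoints of generation $j$. Then $\mathbb E|J^{(q)}\setminus J|\le CD\sqrt{(\log q)/q}$.*

*Proof.* See Appendix A1. □

We also need three known results.

**Proposition 2.** *Let $G$ be an $r\times p$ matrix and $g$ a $p$-vector, both with independent standard normal entries.*

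*(a) If $r\le p$, then with probability at least $1-2e^{-x^2/2}$ all $r$ singular values of $G$ are within $\sqrt r+x$ of $\sqrt p$.*

*(b) For bounded $\mathcal K\subset\mathbb R^p$, we have $\mathbb E\sup_{u\in\mathcal K}\big||Gu|-\sqrt r|u|\big|\le C\,\mathbb E\sup_{u\in\mathcal K}|g^\top u|$.*

*(c) If $S\sim W_p(l,I)$ with $l\ge p$, and $U$ is a fixed $r\times p$ matrix with orthonormal rows, then $(US^{-1}U^\top)^{-1}\sim W_r(l-p+r,I)$.*

*Proof.* See Davidson & Szarek (2001, theorem II.13), Vershynin (2018, theorem 9.1.1) and Muirhead (1982, theorem 3.2.11), respectively. □

## 3. Inference after survival

### 3.1. An exact Wishart matrix

Fix $\delta\in(0,1)$ and put $\ell=\log(ND/\delta)$. We inspect the vector $Y(t)$ at adaptively chosen dates. At the start, the dates $0$ and $N$ are inspected and $[0,N]$ is active. Round $j=0,1,\dots$ of the *bisection* has three steps.

1. Let $A_j$ be the set of assets with $Y_i>0$ at all dates inspected so far.
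2. Split an active interval $[s,t]$ if $t-s\ge2$ and $\min\{Y_i(s),Y_i(t)\}<\sqrt{\ell(t-s)}$ for some $i\in A_j$. Its midpoint $\tau$ is inspected, and its two halves are active in the next round.
3. Declare every other active interval a final block.

The procedure stops when no interval is active. Let $K$ be the number of splits and $\hat J$ the set of assets with $Y_i>0$ at all inspected dates. With $\overline R_{s,t}$ denoting the mean of $R_{s+1},\dots,R_t$, put

$$W=\sum_{\text{blocks }[s,t]}\ \sum_{u=s+1}^t(R_u-\overline R_{s,t})(R_u-\overline R_{s,t})^\top .$$

**Theorem 3.** *Under assumptions 1 and 2, the following statements hold for all $n,D\ge1$.*

*(a) Given $\hat J$ and $K$, the matrix $W$ is $W_D(n-K,\Sigma)$ distributed.*

*(b) We have $\mathbb P(\hat J\ne J)\le\delta$.*

*(c) We have $\mathbb EK\le CD^{2/3}\log(ND/\delta)$.*

*Proof.* (a) Given $Y(s)$ and $Y(t)$, inspecting $Y(\tau)$ amounts to observing $Z_{s,t}$. Fix a set $v$ of intervals. The event that exactly the intervals in $v$ are split is determined by $\overline R$ and the contrasts in $v$, and so is $\hat J$ on this event. On the same event, $W$ is the sum of $ZZ^\top$ over the $n-|v|$ other contrasts, which are independent of these variables.

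(b) Let $\mathcal G$ be the event that no $Y_i$ falls $\sqrt{\ell(t-s)}$ or more below its chord on any interval $[s,t]$ of the tree. By (2),

$$\mathbb P(\mathcal G^c)\le2NDe^{-2\ell}\le\min\{\delta,2/N\}.$$

Suppose that $\mathcal G$ holds and $i\in\hat J$. Then $i\in A_j$ for all $j$. Hence $Y_i\ge\sqrt{\ell(t-s)}$ at both ends of each block $[s,t]$ of length at least two, and $Y_i$ is positive on the whole block. Blocks of length one contain no uninspected date, so $i\in J$. The inclusion $J\subset\hat J$ always holds.

(c) Splits occur only in rounds with $2^j<N$. Put $h_j^2=2\ell N2^{-j}$. On $\mathcal G$, every $i\in A_j$ satisfies $\underline Y_i>-h_j$. Indeed, $Y_i$ is positive on the earlier blocks of length at least two, and it is positive at both ends of the active intervals and of the blocks of length one.

Each split in round $j$ is caused by such an asset and by an endpoint $t$ of generation $j$ with $Y_i(t)\le h_j$. One pair $(i,t)$ causes at most two splits. By proposition 1(b) with $r=1$ and $\Delta=N2^{-j-1}$, the expected number of splits in round $j$ on $\mathcal G$ is at most $CD\ell^{3/2}2^{-j/2}$. It is also at most $2^j$. Hence

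$$\mathbb EK\le n\,\mathbb P(\mathcal G^c)+\sum_{j\ge0}\min\{2^j,\,CD\ell^{3/2}2^{-j/2}\}\le CD^{2/3}\ell,$$

where we have divided the sum at $2^j=D^{2/3}\ell$. □

For $\delta=1/n$, the relative loss $K/n$ vanishes as long as $D=o((n/\log n)^{3/2})$.

**Corollary 4.** *Let assumptions 1 and 2 hold. Consider a test which has level $\alpha$ for a Wishart matrix and a fixed set of assets. Applied to $W$ and $J$, it rejects a true hypothesis with probability at most $\alpha+\delta$.*

*If assumption 3 also holds and $\delta=1/n$, then $K/n\to0$ in probability. The statistics $T_1$ and $T_2$, computed with $W/(n-K)$ and $n-K$ in place of $\widehat\Sigma$ and $n$, then converge weakly to $N(0,1)$.*

*Proof.* Replace $J$ by $\hat J$ using theorem 3(b), and condition on $(\hat J,K)$. The first claim follows from theorem 3(a). The second follows from theorem 3(c), (1) and the normal approximation of the $\chi^2$ distribution. □

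The bisection reads the paths of removed assets after their exit. This is possible if exit means removal from an index or a size class, but not if it means liquidation. The methods of sections 3.3 and 3.4 use the survivors' returns only.

### 3.2. Optimality of the loss

Let $X$ be the $N\times D$ matrix of returns. A *splitting scheme with $k$ steps* observes $X^\top v_1,\dots,X^\top v_k$ and reports a set $\hat J$ based on these observations. Each $v_j\in\mathbb R^N$ may be any measurable function of the earlier observations and of an independent randomization. The part of $X$ orthogonal to the $v_j$ is left for inference.

This class contains ordinary sample splitting and all fixed orthogonal decompositions. The bisection is such a scheme, stopped after $K+1$ steps.

**Theorem 5.** *Let assumption 1 hold with $\mu=0$ and $\Sigma=I$. Let $b_i=b\sqrt N$ for a fixed $b>0$, and let $D/n$ have a positive finite limit. Every sequence of splitting schemes with $k=o(D^{2/3}\log D)$ steps satisfies $\mathbb P(\hat J=J)\to0$.*

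*Proof.* See Appendix A2. □

By Markov's inequality, the same holds if the number of steps is random with expectation $o(D^{2/3}\log D)$. So theorem 3(c) has the best possible order in this class.

The exponent has a simple explanation. At a typical date, the lowest survivor is about $\sqrt ND^{-1/3}$ above the barrier. To rule out a crossing, one needs blocks of length about $ND^{-2/3}/\log D$.

### 3.3. The uncorrected estimator

We first show that a correction can be necessary. Let $\omega$ be a standard Brownian motion on $[0,1]$. The event $\mathcal S=\{\min\omega>-b\}$ has probability $p_b=2\Phi(b)-1$. On $\mathcal H=\{f\in L^2[0,1]:\int f=0\}$, define an element $m$ and a symmetric operator $\Gamma$ by

$$\langle m,f\rangle=\mathbb E\Big(\int f\,d\omega\,\Big|\,\mathcal S\Big),\qquad\langle f,\Gamma f\rangle=\operatorname{Var}\Big(\int f\,d\omega\,\Big|\,\mathcal S\Big).$$

For $c\in(0,1)$, put $\kappa=\langle m,((1-c)I+c\Gamma)^{-1}m\rangle$.

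**Theorem 6.** *Let assumption 1 hold with $\mu=0$ and $\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$, where $0\le\rho=\rho_n\to0$. Let $b_i=b\sqrt N$ for a fixed $b>0$, and let $p_bD/n\to c\in(0,1)$. Then $c_n\to c$ in probability, and*

$$\frac{\hat\sigma^2_{\rm MP}}{\sigma^2_{\rm MP}}=1-c_n+\sqrt{\frac{2(1-c)}n}\,\xi_n+\frac{(1-c)\kappa+o_P(1)}{n\,\sigma^2_{\rm MP}},\qquad\xi_n\Longrightarrow N(0,1).\tag{3}$$

*Further, $\|m\|^2\le\kappa\le\|m\|^2/(1-c)$ and $m=m_b-\int m_b$, where*

$$m_b(t)=\frac{2\phi(b)}{p_b}\left\{2\Phi\Big(b\sqrt{(1-t)/t}\Big)-1\right\}.\tag{4}$$

*In particular, $\kappa>0$, and $\kappa\to\infty$ as $b\to0$.*

*Proof.* See Appendix A4. □

Here $\sigma^2_{\rm MP}=\rho+(1-\rho)/d$. Hence $T_1$ is asymptotically standard normal if and only if $\sqrt n\rho\to\infty$. For independent assets, (3) gives

$$\hat\sigma^2_{\rm MP}/\sigma^2_{\rm MP}\longrightarrow(1-c)(1+c\kappa)\quad\text{in probability.}$$

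For small $b$, this limit exceeds one, so the familiar underestimation of risk turns into overestimation. The reason is that all survivors share the drift $m_b(t/N)/\sqrt N$. It varies over time and acts like a common factor with variance $\|m\|^2/N$. This is negligible for one asset, but it has the same order as the variance $1/d$ of a perfectly diversified portfolio.

For general $\Sigma$, we measure diversification by

$$\Lambda=\|w_{\rm MP}\|_1^2/\sigma^2_{\rm MP}.$$

Fan *et al.* (2012) use the gross exposure $\|w\|_1$ in a similar way to control estimation error without selection.

**Theorem 7.** *Let assumptions 1–3 hold.*

*(a) If $\Lambda=o_P(n)$, then $\hat\sigma^2_{\rm MP}/\sigma^2_{\rm MP}-(1-c_n)\to0$ in probability.*

*(b) If $\Lambda=O_P(n^\beta)$ for some $\beta<1/3$, then $T_1$ and $T_2$ converge weakly to $N(0,1)$.*

*Proof.* See Appendix A5. □

Thus both tests of Glombek (2014) remain valid for survivors in the natural case, provided that the gross exposure is bounded. In theorem 6 we have $\Lambda=1/\sigma^2_{\rm MP}$. So $o_P(n)$ cannot be replaced by $O_P(n)$ in part (a), and part (b) fails for $\beta=1/2$. For general $\Sigma$, we have not settled the range $1/3\le\beta<1/2$.

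### 3.4. A consistent estimator from the survivors alone

Consistency can be restored without any condition on $\Lambda$ by removing local means. Let $W_q$ be defined like $W$, with the $q=2^j$ intervals of generation $j$ as blocks.

**Proposition 8.** *Let assumptions 1–3 hold, and let $q\to\infty$ with $q=o(n)$. Then*

$$\frac{\min_{\mathcal W_J}w^\top W_qw}{(N-q-d+1)\,\sigma^2_{\rm MP}}\longrightarrow1\quad\text{in probability.}$$

*Proof.* The matrix $W_q\sim W_D(N-q,\Sigma)$ is independent of $J^{(q)}$. By proposition 1(c), with high probability $J$ arises from $J^{(q)}$ by removing $o(n)$ assets. This leaves $e^{o(n)}$ candidates $A$ for $J$. Fix $c_0,\epsilon>0$. By (1), for each candidate with $|A|\le(1-c_0)n$, the corresponding ratio differs from one by more than $\epsilon$ with a probability which is exponentially small in $n$. A union bound and assumption 3 complete the proof. □

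## 4. Numerical illustration

We evaluate the leading bias term in (3) at the dimensions of Glombek (2014), namely $n=383$ and $d=233$, and take $D=500$. No data are analysed, and a barrier without drift is only a rough model of index membership.

The survival rate $233/500$ gives $b\approx0.62$, and numerical integration of (4) gives $\|m\|^2\approx0.15$. With $c=233/383$, the constant $\kappa$ lies between about $0.15$ and $0.38$. For independent assets, the estimator $\hat\sigma^2_{\rm MP}/(1-c)$ is then too large by between 9% and 23%. Its relative standard error without selection is $\sqrt{2/151}\approx11.5\%$. For $\rho=0.05$, the leading bias term is already below 2%.

At these dimensions, $D^{2/3}\log D$ is about as large as $n$, so theorem 3(c) is not informative. The bisection is meant for longer or more frequently sampled panels.

## 5. Conclusion

Survival can bias second-moment inference at first order when the portfolio is highly diversified. In the natural case with bounded gross exposure, the usual tests for the variance and the weights of the MP remain valid. For arbitrary means and correlations, exact Wishart theory can be recovered up to a prescribed error probability. When $D$ is of order $n$, the optimal cost among splitting schemes is of order $D^{2/3}\log D$ observations.

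It remains open whether an exact method can be based on the survivors' returns alone. The mean and the Sharpe ratio of the MP need a different approach, because the bisection uses up the sample mean.

## Appendix A: Proofs

### A1. Proof of proposition 1

(a) Write $\sigma^2=\Sigma_{ii}$. The variable $b_i-\underline Y_i$ has the density

$$\frac2{\sigma\sqrt N}\,\phi\Big(\frac{x+\mu_iN}{\sigma\sqrt N}\Big)+\frac{2\mu_i}{\sigma^2}e^{-2\mu_ix/\sigma^2}\,\Phi\Big(\frac{\mu_iN-x}{\sigma\sqrt N}\Big)\le\frac1{\sigma\sqrt N}+\frac1x,\qquad x>0.$$

If $h\le\eta\sqrt N/2$, integrate over $|x-b_i|\le h$. For larger $h$, the claim is trivial.

(b) Condition on $\{\underline Y_i>-h\}$, on the path up to a date $s$ and on $Y_i(N)$. Whatever the drift, $(Y_i+h)/\sigma$ is then a Brownian bridge on $[s,N]$ conditioned to stay positive. This is a three-dimensional Bessel bridge (Revuz & Yor (1999), chapters VI and XI), and hence a mixture of moduli of Brownian bridges in $\mathbb R^3$.

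At time $t$, such a bridge has a density bounded by $(2\pi v)^{-3/2}$, where $v=(t-s)(N-t)/(N-s)$. So the conditional probability of $Y_i(t)\le h$ is at most

$$\min\big\{1,\ Ch^3\min(t-s,N-t)^{-3/2}\big\}.$$

The sum over $t\in\mathcal T\cap[s,N]$ is at most $\lambda=Ch^2/\Delta$.

Now keep only the conditioning on $\{\underline Y_i>-h\}$. The variable $V^r$ is at most $r!$ times the number of tuples $t_1\le\dots\le t_r$ of dates counted by $V$. Summing successively over $t_r,\dots,t_2$ gives $\mathbb EV^r\le r!\lambda^{r-1}\mathbb EV$. Conditioning at the first counted date gives $\mathbb EV\le\lambda\,\mathbb P(V\ge1)$. Finally, $V\ge1$ and $\underline Y_i>-h$ imply $|\underline Y_i|\le h$, so (a) applies.

(c) Put $h^2=2(N/q)\log q$. By (2), the probability that $Y_i$ falls $h$ below its chord on some interval of generation $j$ is at most $1/q$. Otherwise, $i\in J^{(q)}\setminus J$ implies $|\underline Y_i|\le h$, and (a) applies. □

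### A2. Proof of theorem 5

We may assume that $k\ge D^{2/3}$. Put $L=N/k$, so that $L\to\infty$. We grant the scheme at most $k$ further steps which reveal $Y$ at all multiples of $\lceil L\rceil$. Let $\mathcal F$ be generated by all observations and the randomization. Let $P$ project onto the span of all query vectors, so that $P$ has rank at most $2k$.

By induction over the steps and rotation invariance, the columns of $(I-P)X$ are independent and $N_N(0,I-P)$ distributed given $\mathcal F$. Let $\iota_t\in\mathbb R^N$ be the indicator of $\{1,\dots,t\}$. Given $\mathcal F$, the variable $Y_i(t)$ is normal with some mean $g_i(t)$ and standard deviation $s_t=|(I-P)\iota_t|\le\sqrt L$. Put

$$p_i=\mathbb P(i\notin J\mid\mathcal F),\qquad\Psi=\sum_i\min\{p_i,1-p_i\}.$$

By conditional independence, $\mathbb P(\hat J=J\mid\mathcal F)\le e^{-\Psi}$. It suffices to show that $\Psi\to\infty$ in probability.

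*Step 1: many dates remain uncertain.* Choose a set $\mathcal T$ of dates $t_1<\dots<t_{16k}$ in $[N/3,2N/3]$ with spacing $\Delta=\lfloor L/50\rfloor$. The $8k$ vectors $(\iota_{t_{2j}}-\iota_{t_{2j-1}})/\sqrt\Delta$ are orthonormal, so the squared norms of their images under $P$ sum to at most $2k$. At least $4k$ of these squared norms are at most $1/2$. For such $j$, we have $s_{t_{2j}}+s_{t_{2j-1}}\ge\sqrt{\Delta/2}$. Hence the set

$$\mathcal T'=\{t\in\mathcal T:s_t^2\ge\Delta/8\}$$

has at least $4k$ elements.

*Step 2: most dates have a survivor near the barrier.* Put $h=a_n\sqrt ND^{-1/3}$ and $\theta^2=8h^2/\Delta$. Since $k=o(D^{2/3}\log D)$, we can let $a_n\to\infty$ so slowly that $\theta^2=o(\log D)$. Say that $i$ *touches* $t$ if $i\in J$ and $Y_i(t)\le h$. For $t\in\mathcal T$, the reflection principle shows that this has probability at least

$$\int_0^h\phi_t(y-b\sqrt N)\big(1-e^{-2b\sqrt Ny/t}\big)\Big(2\Phi\Big(\frac y{\sqrt{N-t}}\Big)-1\Big)dy\ge\frac{\gamma a_n^3}D,$$

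where $\gamma>0$ depends only on $b$. The assets are independent, so $t$ is untouched with probability at most $e^{-\gamma a_n^3}\to0$. By Markov's inequality, with high probability at most $k$ dates of $\mathcal T$ are untouched. Then at least $3k$ dates of $\mathcal T'$ are touched.

*Step 3: each survivor can touch only a few dates.* Put $H=3\sqrt{L\log D}$, which eventually exceeds $h$. With high probability, the following statements hold for all $i$:

- $|Y_i(t)-g_i(t)|\le H$ for all $t\in\mathcal T$, by the normal tail bound.
- If $i\in J$, then $\underline Y_i>-3H$, by (2) on unit intervals.
- If $\underline Y_i>-3H$, then $Y_i(t)\le3H$ for at most $D^{1/10}$ dates of $\mathcal T$, by proposition 1(b) with $r=20$.

The sets $\mathcal T_i=\{t\in\mathcal T':g_i(t)\le2H\}$ are $\mathcal F$-measurable. On the event above, each survivor $i$ has $|\mathcal T_i|\le D^{1/10}$ and touches no date of $\mathcal T'\setminus\mathcal T_i$. So, with high probability,

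$$U:=\sum_{i:\,|\mathcal T_i|\le D^{1/10}}\ \sum_{t\in\mathcal T_i}1\{i\text{ touches }t\}\ge3k.\tag{5}$$

*Step 4: touches force uncertainty.* A change of measure and the Cauchy–Schwarz inequality give $\Phi(x+\theta)\le e^{\theta^2/2}\Phi(x)^{1/2}$. For $t\in\mathcal T'$, we have $h/s_t\le\theta$ and $\Phi(-g_i(t)/s_t)\le p_i$. Hence

$$\mathbb P(i\text{ touches }t\mid\mathcal F)\le\min\{e^{\theta^2/2}\sqrt{p_i},\,1-p_i\}\le e^{\theta^2/2}\sqrt{\min\{p_i,1-p_i\}}.$$

It follows that $\mathbb E(U\mid\mathcal F)\le D^{1/10}e^{\theta^2/2}\sqrt{D\Psi}$. On $\{\Psi\le D^{1/20}\}$, this is at most $D^{5/8+o(1)}=o(k)$. Markov's inequality and (5) now give $\mathbb P(\Psi\le D^{1/20})\to0$. □

### A3. An expansion of the uncorrected estimator

The bisection also serves to analyse $\hat\sigma^2_{\rm MP}$. Let assumptions 1–3 hold. It suffices to argue on the event $c_0\le c_n\le1-c_0$ for a fixed $c_0>0$. We write $\tilde O(x_n)$ for $O_P(x_n)$ times a fixed power of $\log n$. For matrices, such bounds refer to the operator norm. Put

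$$q=2^j\in[n^{4/9},2n^{4/9}),\qquad k=\lceil n^{2/3}\log^2n\rceil,\qquad k'=k+q-1,$$

and write $J_0=J^{(q)}$, $d_0=|J_0|$ and $\nu=n-d+1$.

Run the bisection with $\delta=1/n$, but split all intervals before generation $j$ unconditionally. The proof of theorem 3 still applies, with $q$ added to the bound on $\mathbb EK$. List the contrasts in the order of their use, from left to right within a round, and append the unused ones in a fixed order. Which contrast comes next is determined by $\overline R$ and the earlier entries. So the entries of the list are independent, $N_D(0,\Sigma)$ distributed and independent of $\overline R$.

Multiply the entries by $\Sigma^{-1/2}$. Let the first $q-1$, the next $k$ and the last $n-k'$ of them form the rows of $G_1$, $G_2$ and $G_3$. Let $G$ consist of the rows of $G_1$ and $G_2$. The set $J_0$ is a function of $(\overline R,G_1)$. By theorem 3, $J$ agrees with high probability with a set which is measurable with respect to $\mathcal F=\sigma(\overline R,G)$. We use that version of $J$ when conditioning on $\mathcal F$.

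For a set $A$, define the unit vector $u_A=\Sigma^{1/2}w_A/\sigma_A$. Let $P_A$ project onto the space $\Sigma^{1/2}(\mathcal W_A-w_A)$, which has dimension $|A|-1$. The optimality of $w_A$ means that $P_Au_A=0$. Put

$$\varepsilon=Gu_J,\qquad B=GP_JG^\top,\qquad M=(I+B/\nu)^{-1},$$

$$Q=n\hat\sigma^2_{\rm MP}/\sigma^2_{\rm MP},\qquad Q_0=n\,w_{\rm MP}^\top\widehat\Sigma w_{\rm MP}/\sigma^2_{\rm MP}.$$

**Lemma 9.** *There are variables $\chi_1,\chi_2$ which, given $\mathcal F$, are independent and $\chi^2$ distributed with $\nu-k'$ and $d-1$ degrees of freedom, such that $Q_0=\chi_1+\chi_2+|\varepsilon|^2$ and*

$$Q=\chi_1+k'+\varepsilon^\top M\varepsilon-\operatorname{tr}M+O_P\big((k+|\varepsilon|^2)\,k/n\big).$$

*Proof.* Condition on $\mathcal F$. Let the columns of $O$ be an orthonormal basis of the range of $P_J$, and put $F=GO$ and $F_3=G_3O$. Then

$$Q=\min_x\big\{|\varepsilon-Fx|^2+|G_3u_J-F_3x|^2\big\}.$$

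The vector $G_3u_J$ is standard normal and independent of $F_3$. Regress it on $F_3$, with coefficient $\hat x$, residual sum of squares $\chi_1$ and explained sum of squares $\chi_2$. This gives the formula for $Q_0$.

Put $S=F_3^\top F_3$, $H=FS^{-1}F^\top$ and $\tilde M=(I+H)^{-1}$. Completing the square yields

$$Q=\chi_1+(\varepsilon-F\hat x)^\top\tilde M(\varepsilon-F\hat x).$$

Given $S$, we have $F\hat x\sim N(0,H)$. So the quadratic form has mean $\varepsilon^\top\tilde M\varepsilon+k'-\operatorname{tr}\tilde M$ and variance at most $|\varepsilon|^2+2k'$. Since $k^{3/2}\ge n$, its fluctuation is within the stated error.

It remains to replace $\tilde M$ by $M$. Write $F=B^{1/2}U$, where $U$ has orthonormal rows. By proposition 2(c), $\Xi=\nu US^{-1}U^\top-I$ is distributed as $\nu V^{-1}-I$ with $V\sim W_{k'}(\nu,I)$. By proposition 2(a), $\|\Xi\|^2=O_P(k/n)$. With $\Theta=(I-M)^{1/2}$, we obtain

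$$\tilde M=M^{1/2}(I+\Theta\Xi\Theta)^{-1}M^{1/2}=M-M^{1/2}\Theta\Xi\Theta M^{1/2}+O_P(k/n).$$

For a fixed unit vector $y$, the variable $y^\top\Xi y$ is distributed as $\nu/\chi^2_{\nu-k'+1}-1$, whose absolute mean is $O(k/n)$. Apply this in the directions of $\Theta M^{1/2}\varepsilon$ and of the columns of $\Theta M^{1/2}$, and note that $\|\Theta M^{1/2}\|\le1$. □

Partition $\varepsilon$ and $B$ according to $G_1$ and $G_2$. Put $M_r=(I+B_{rr}/\nu)^{-1}$ for $r=1,2$, and

$$\lambda=\frac\nu{\nu+d_0-1},\qquad E=\frac{G_2P_{J_0}G_2^\top-(d_0-1)I}\nu .$$

**Lemma 10.** *(a) We have $\|E\|=\tilde O(n^{-1/6})$ and*

$$\begin{aligned}Q={}&\chi_1+k'+\varepsilon_1^\top M_1\varepsilon_1+\lambda(|\varepsilon_2|^2-k)-\lambda^2\varepsilon_2^\top E\varepsilon_2\\&+o_P(\sqrt n+|\varepsilon_1|^2)+\tilde O(n^{-2/9}|\varepsilon_2|^2).\end{aligned}$$

*(b) Let $\mathcal N\subset\mathbb R^D$ be determined by $(\overline R,G_1)$, with $\log|\mathcal N|=O(n^{1/3}\log n)$. Then $z^\top Ez=\tilde O(n^{-1/3})|z|^2$, uniformly over $z\in G_2\mathcal N$.*

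*Proof.* (a) By proposition 1(c), with high probability $d_0-d\le a:=n^{7/9}\log n$. Condition on $(\overline R,G_1)$. There are at most $(D+1)^a$ sets $A\subset J_0$ with $|J_0\setminus A|\le a$. For each of them, $P_{J_0}-P_A$ is a projection of rank at most $a$, and $P_AG_1^\top$ has rank less than $q$. Proposition 2(a) and a union bound give

$$\|G_2(P_{J_0}-P_J)\|^2=\tilde O(n^{7/9}),\qquad\|G_2P_JG_1^\top\|^2=\tilde O(n^{7/9})\|G_1\|^2 .$$

Since $\|G_1\|^2=O_P(n)$, it follows that

$$I+B_{22}/\nu=\lambda^{-1}I+E+\tilde O(n^{-2/9}),\qquad\|B_{12}/\nu\|^2=\tilde O(n^{-2/9}).$$

Proposition 2(a) also gives $\|E\|=O_P(\sqrt{k/n})$. Hence

$$M_2=\lambda I-\lambda^2E+\tilde O(n^{-2/9}).$$

The variable $\nu\operatorname{tr}E$ is a centred $\chi^2$ variable with $k(d_0-1)$ degrees of freedom, so $\operatorname{tr}E=o_P(1)$. Block inversion shows that $M-\operatorname{diag}(0,M_2)$ lies between $0$ and $I$ and has rank less than $q$. Therefore $\operatorname{tr}M=\lambda k+\tilde O(n^{4/9})$.

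Block inversion also gives

$$\varepsilon^\top M\varepsilon=\varepsilon_2^\top M_2\varepsilon_2+y^\top\big(M_1^{-1}-B_{12}M_2B_{21}/\nu^2\big)^{-1}y,\qquad y=\varepsilon_1-B_{12}M_2\varepsilon_2/\nu .$$

The inverse equals $M_1+o_P(1)$, and $|y-\varepsilon_1|^2=\tilde O(n^{-2/9}|\varepsilon_2|^2)$. The cross term is bounded by $2|\varepsilon_1||y-\varepsilon_1|\le|\varepsilon_1|^2/\log n+|y-\varepsilon_1|^2\log n$. Inserting these estimates into lemma 9 proves (a).

(b) Keep the conditioning. Fix a non-zero $u\in\mathcal N$ and put $z=G_2u$. Write $P_{J_0}=P'+P''$, where $P'$ projects onto the intersection of $u^\perp$ with the range of $P_{J_0}$. Then $P''$ has rank at most one.

As $z$ is independent of $G_2P'$, the ratio $|P'G_2^\top z|^2/|z|^2$ is $\chi^2$ distributed with $d_0-1$ or $d_0-2$ degrees of freedom. The ratio $|P''G_2^\top z|^2/|z|^2$ is at most $\|G_2P''\|^2$, which is zero or $\chi^2_k$ distributed. By proposition 2(a) with $r=1$ and a union bound, the two ratios sum to $d_0-1+\tilde O(n^{2/3})$, uniformly over $\mathcal N$. □

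### A4. Proof of theorem 6

*The law of a survivor.* Write

$$Y_i(t)=\sqrt N\big(b+\sqrt\rho\,\omega_0(t/N)+\sqrt{1-\rho}\,\omega_i(t/N)\big)$$

with independent standard Brownian motions $\omega_0,\dots,\omega_D$. Given $\omega_0$, the assets are independent, and $i$ survives if and only if $\omega_i$ lies in a certain convex set $\mathcal S_n$. Since $\rho\to0$ and $\min\omega$ has a continuous law, the Wiener measure of $\mathcal S_n\triangle\mathcal S$ tends to zero for every continuous path $\omega_0$. Hence $c_n\to c$ in probability, and assumptions 1–3 hold. Moreover, the density of $\omega$ given $\mathcal S_n$ is eventually bounded by $2/p_b$ and converges in $L^2$ to the density given $\mathcal S$.

Let $x_i\in\mathbb R^{q-1}$ collect the first $q-1$ contrasts of $\sqrt N\omega_i(\cdot/N)$. They are integrals of orthonormal step functions with respect to $\omega_i$. Identify $\mathbb R^{q-1}$ with the span of these functions in $\mathcal H$. The projection $\Pi_n$ onto this span converges strongly to the identity.

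Given $\omega_0$ and $J$, the $x_i$ with $i\in J$ are independent with a common mean $m_n$ and covariance matrix $\Gamma_n$. The convergence of the densities and the Cauchy–Schwarz inequality give

$$|m_n-\Pi_nm|\to0,\qquad\|\Gamma_n-\Pi_n\Gamma\Pi_n\|\to0.$$

The bound on the densities makes the $x_i$ uniformly sub-Gaussian, and $q=o(n)$. By Bernstein's inequality on a $1/4$-net of the unit sphere, their sample mean $\bar x$ and their sample covariance matrix are within $o_P(1)$ of $m_n$ and $\Gamma_n$.

*The coarse contrasts.* Write $\sigma=\sigma_{\rm MP}$. The MP is equally weighted, and $\Sigma$ acts as $(1-\rho)I$ on $\mathbf 1^\perp$. Hence

$$B_{11}=\sum_{i\in J}(x_i-\bar x)(x_i-\bar x)^\top,\qquad\varepsilon_1=\sigma^{-1}\big(\sqrt{1-\rho}\,\bar x+\sqrt\rho\,x_0\big).$$

The non-negative operators $\Pi_n\Gamma\Pi_n$ converge strongly to $\Gamma$, and so do their resolvents. It follows that

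$$\bar x^\top M_1\bar x\to\Big\langle m,\Big(I+\frac c{1-c}\Gamma\Big)^{-1}m\Big\rangle=(1-c)\kappa$$

in probability. Further, $\sqrt\rho\,|x_0|/\sigma\le|x_0|=O_P(n^{2/9})$. Put $\zeta=\sqrt n+\sigma^{-2}$ and note that $n^{1/4}\sigma^{-1}\le\zeta$. Then

$$\varepsilon_1^\top M_1\varepsilon_1=(1-c)\kappa\,\sigma^{-2}+o_P(\zeta),\qquad|\varepsilon_1|^2=O_P(\zeta).$$

*The other inspected contrasts.* The vector $z=G_2u_{J_0}$ is standard normal. So $|z|^2-k=\tilde O(n^{1/3})$, and $z^\top Ez=\tilde O(n^{1/3})$ by lemma 10(b). Since $w_J^\top\Sigma w_{J_0}=\sigma_{J_0}^2$, we have

$$|u_J-u_{J_0}|^2=2\Big(1-\frac{\sigma_{J_0}}\sigma\Big)\le\frac{2(d_0-d)}{d^2\sigma^2}.$$

As $\|G_2\|^2=O_P(n)$, this gives $|\varepsilon_2-z|^2=\tilde O(n^{-2/9}\sigma^{-2})$. Replacing $\varepsilon_2$ by $z$ in lemma 10(a) therefore causes an error of $\tilde O(n^{2/9}\sigma^{-1}+n^{-2/9}\sigma^{-2})=o_P(\zeta)$. We conclude that

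$$Q=\chi_1+k'+(1-c)\kappa\,\sigma^{-2}+o_P(\zeta).$$

Since $(\chi_1+k'-\nu)/\sqrt{2\nu}\Longrightarrow N(0,1)$, division by $n$ gives (3).

*The constant.* A standard normal vector conditioned on a convex set has covariance matrix at most $I$ (Brascamp & Lieb (1976), theorem 5.1). Hence $\Gamma_n\le I$, and in the limit $0\le\Gamma\le I$. This gives the bounds on $\kappa$.

Before $\omega$ hits $-b$, the conditional probability of $\mathcal S$ at time $t$ is $2\Phi((\omega(t)+b)/\sqrt{1-t})-1$. By Itô's formula and the reflection principle,

$$\mathbb E\Big(1_{\mathcal S}\int f\,d\omega\Big)=\int_0^1f(t)\int_0^\infty\big(\phi_t(x-b)-\phi_t(x+b)\big)\,2\phi_{1-t}(x)\,dx\,dt .$$

The identity $\phi_t(x\mp b)\phi_{1-t}(x)=\phi(b)\phi_{t(1-t)}(x\mp b(1-t))$ shows that the inner integral is $p_bm_b(t)$. This proves (4), and $\kappa>0$ because $m_b$ is not constant.

Finally, put $v(t)=\sqrt{(1-t)/t}$. Concavity of $\Phi$ on $[0,\infty)$ gives $m_b\le\max\{1,v\}$, which is integrable. As $b\to0$, the function $m_b$ tends to $\sqrt{2/\pi}\,v$, which is not square integrable. Fatou's lemma yields $\|m\|\to\infty$. □

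### A5. Proof of theorem 7

Let $\Lambda_n\ge1$ be deterministic and such that $\Lambda\le\Lambda_n$ with high probability. On this event, $u_J$ lies in the convex hull $\mathcal K$ of the $2D$ points $\pm\sqrt{\Lambda_n}\,\Sigma^{1/2}e_i$, where the $e_i$ are the coordinate vectors. Let $\mathcal N_r$ be the set of averages of $r$ such points, with repetitions allowed. Then $|\mathcal N_r|\le\binom{2D+r}r$.

We use Maurey's empirical method. Average $r$ independent draws from a distribution on these points with mean $u_J$, and compute the mean squared error. This shows that, for every matrix $L$, there is a $u\in\mathcal N_r$ with

$$|L(u-u_J)|^2\le\frac{\Lambda_n}r\max_i|L\Sigma^{1/2}e_i|^2.\tag{6}$$

(a) Choose $\Lambda_n=o(n)$ and $r=\lceil\sqrt{n\Lambda_n}\rceil$. Then $|\mathcal N_r|=e^{o(n)}$, and (6) with $L=I$ gives a $u\in\mathcal N_r$ with $|u-u_J|=o(1)$. A union bound over $\mathcal N_r$ shows that $|Gu|=o_P(\sqrt n)$. Since $\|G\|=O_P(\sqrt n)$, we get $|\varepsilon|^2=o_P(n)$. Lemma 9 then gives $Q=\nu+o_P(n)$.

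(b) After a slight increase of $\beta$, we may take $\Lambda_n=n^\beta$ with $0<\beta<1/3$. We have $\mathbb E\sup_{\mathcal K}|g^\top u|\le\sqrt{2\Lambda_n\log(2D)}$. So proposition 2(b) gives

$$|\varepsilon_1|^2=\tilde O(n^{4/9}),\qquad|\varepsilon_2|^2-k=\tilde O(n^{1/3+\beta/2}).$$

Both terms are $o_P(\sqrt n)$.

Next, apply (6) with $L=G_2$ and $r=\lceil n^{1/3}\rceil$. As $\max_i|G_2\Sigma^{1/2}e_i|^2=O_P(k)$, there is a $z\in G_2\mathcal N_r$ with $|z-\varepsilon_2|^2=O_P(kn^{\beta-1/3})$. By lemma 10,

$$|\varepsilon_2^\top E\varepsilon_2|\le|z^\top Ez|+\|E\|\,|z-\varepsilon_2|\,(|z|+|\varepsilon_2|)=\tilde O(n^{1/3}+n^{1/3+\beta/2})=o_P(\sqrt n).$$

Lemmas 9 and 10 now yield

$$Q=\chi_1+k'+o_P(\sqrt n),\qquad Q_0-Q=\chi_2+o_P(\sqrt n).$$

Given $\mathcal F$, the variables $\xi=(\chi_1+k'-\nu)/\sqrt{2\nu}$ and $\xi'=(\chi_2-d+1)/\sqrt{2d}$ are independent and asymptotically standard normal, uniformly for $c_0\le c_n\le1-c_0$. Expanding $Q_0/Q$ gives

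$$T_1=\xi+o_P(1),\qquad T_2=\sqrt{1-c_n}\,\xi'-\sqrt{c_n}\,\xi+o_P(1).$$

Both statistics therefore converge weakly to $N(0,1)$. □
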